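# On fixed cost flows in directed networks: under the $k$-Cycle Hypothesis, min-cost flow is the best almost-linear-time approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Minimum Edge Cost Flow Problem (MECF) one pays once for every edge that carries flow, and seeks a cheapest maximum flow. Charging the edges per unit instead, and computing a min-cost flow, gives an approximation ratio equal to the total flow $F$.

We prove that fast algorithms cannot improve on this ratio in directed networks with $m$ edges, assuming the $k$-Cycle Hypothesis for randomized algorithms. For every fixed $F$ and $\epsilon>0$, no algorithm with running time $m^{1+o(1)}$ has ratio $F-\epsilon$. More generally, for constants $1\le\tau<2$ and $\rho<2/\tau-1$, no algorithm with running time $O(m^\tau)$ has ratio $\rho F$. This holds even in acyclic networks of constant depth.

For such networks the exponent $2$ is the true threshold. If $F$ and the depth $h$ are fixed, a randomized algorithm achieves ratio $O((F\log (Fh))^{2/3})$ in time $\tilde O(m^2)$. For arbitrary directed networks we obtain ratio $O((F\log m)^{2/3})$ in time $\tilde O(Fm^3)$.

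The conditional lower bound carries over to the directed Infinite Capacity problem of Even, Kortsarz and Slany, where $F$ becomes the number of units that cannot be delivered for free.

# 1 Introduction

## 1.1 Problems

The input of the Minimum Edge Cost Flow Problem (MECF) is a network with edge capacities and edge prices. The goal is to find a maximum flow that minimizes the total price of the edges it uses. We consider directed networks with $n$ vertices and $m$ edges, and denote the value of a maximum flow by $F$.

The difficulty of MECF lies in sharing, since many units may cross an edge for a single payment. An algorithm that ignores sharing solves an ordinary min-cost flow problem and loses a factor of at most $F$. We ask how much running time is needed to recover any part of this factor.

Even, Kortsarz and Slany [EKS05] introduced the Infinite Capacity version (ICF), in which the only bounds on the flow are the supplies of the sources and the demands of the sinks. The version with unit supplies and demands is called U-ICF. Here, ignoring sharing amounts to computing a min-weight matching between sources and sinks.

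## 1.2 Applications

Fixed cost flows model transportation, communication and shift scheduling problems (see [EKS05]). Per-unit charging is a common building block of algorithms for them. Slope scaling heuristics solve a sequence of such min-cost flow problems [KiPa99], and the recursion of the ICF algorithm of [EKS05] ends in the matching algorithm. Min-cost flow now takes $m^{1+o(1)}$ time [CKL+22], so a more accurate routine of comparable speed would be useful in both places.

## 1.3 Previous Results

The $F$-approximation is due to Krumke *et al.* [KNS+98]. Hajiaghayi *et al.* [HKKN16] obtained ratio $O(\sqrt{F\log F})$ for a bipartite special case. A recent preprint [Flex26] computes optimal fixed charge flows in time $m^{O(F^6)}$. For fixed $F$, the question is therefore the exponent of the running time.

Even *et al.* [EKS05] ruled out ratio $2^{\log^{1-\epsilon}n}$ for MECF, unless NP has quasi-polynomial time algorithms. Chakrabarty *et al.* [CKLN13] extended this to undirected networks. The reduction of [EKS05] starts from a two-prover game and sends one unit of flow per constraint. Its gap is at most the average degree of the constraint graph, which is $O(\sqrt F)$. The same limitation applies to the stronger games of Dinur & Manurangsi [DM18] and Manurangsi *et al.* [MRS21].

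MECF also inherits the recent lower bounds for the Directed Steiner Tree Problem [HY26, BN26]. These give no bound for fixed $F$, because an optimal tree with a fixed number of terminals can be found in near-linear time [EMV87].

## 1.4 Results

We prove a lower bound that is linear in $F$ (Theorem 5.1). It assumes the $k$-Cycle Hypothesis, which says that detecting short cycles in sparse directed graphs takes nearly quadratic time. For constants $1\le\tau<2$ and $\rho<2/\tau-1$, no $O(m^\tau)$-time algorithm approximates MECF within $\rho F$. Thus the ratio of [KNS+98] is optimal up to a constant factor for every exponent below $2$.

As $\tau$ tends to $1$, the constant tends to $1$. In particular, for fixed $F$, ratio $F-\epsilon$ is impossible in time $O(m^{1+\epsilon/(2F)})$. Under the hypothesis, the best ratio in almost linear time is exactly $F$.

We complement this with an algorithm whose ratio is sublinear in $F$ (Theorem 4.1). In acyclic networks of fixed depth, and for fixed $F$, it runs in $\tilde O(m^2)$ time. The lower bound already holds for such networks, so the range $\tau<2$ cannot be enlarged for them. In arbitrary directed networks the algorithm takes $\tilde O(Fm^3)$ time and has ratio $O((F\log m)^{2/3})$.

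Finally, consider directed U-ICF instances in which all but $F$ units can be delivered at zero price. The matching algorithm has ratio $F$ on these instances, and the same conditional lower bound applies (Theorem 6.1). This bound is in terms of $F$, which is much smaller than the number of terminals.

We do not know whether $2/\tau-1$ is the best constant for $1<\tau<2$. Our lower bound does not cover undirected networks.

Several ingredients come from earlier work. Representing a choice by a priced edge, followed by unit capacity edges, is taken from [EKS05]. Our hashing lemma is the standard random construction of lossless expanders (see [V12]). Its role, which is to destroy small dense configurations, resembles that of short cycle removal [ABKZ22]. Our algorithm extends the auxiliary shortest path construction of Adjiashvili *et al.* [AHMS22] from pairs of paths to larger bundles.

**Organization.** Section 2 defines the problems. Section 3 contains the facts on flows, the hypothesis, and the hashing lemma. Section 4 presents the algorithm. Section 5 proves the lower bound for MECF and does not depend on Section 4. Section 6 transfers the lower bound to U-ICF.

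# 2 Problem definitions

A network $N=(V,E,c,p)$ consists of a directed graph, possibly with parallel edges, capacities $c(e)$, and prices $p(e)$. Capacities and prices are nonnegative integers bounded by a polynomial in $m$, and $n=O(m)$. The *depth* of an acyclic graph is the largest number of edges on a directed path.

The value of a flow $f$ is denoted by $|f|$. Its *price* is $p(f)=\sum_{e:f(e)>0}p(e)$, and its *linear cost* is $\sum_e p(e)f(e)$. The price of an integral flow is at most its linear cost.

**The Minimum Edge Cost Flow Problem (MECF).**

**Instance:** A network $N$ with a source $s$ and a sink $t$.

**Goal:** Find a maximum $st$-flow of minimum price.

We denote the minimum price by $p^*$, and assume that $F\ge2$.

**The Unit Infinite Capacity Problem (U-ICF).**

**Instance:**

- A directed graph with edge prices and infinite capacities.
- Sources that may each send one unit, and sinks that may each receive one unit.
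- A required total flow $x$.

**Goal:** Find a flow of value $x$ and minimum price.

The *deficit* of a U-ICF instance is $x$ minus the largest value (up to $x$) of a flow of price zero.

**The Connected Pair Problem ($k$-CP).**

**Instance:**

- An acyclic graph $G$ of depth at most $k$, with $M$ edges and $O(M)$ vertices.
- A set $A$ of at most $M$ *labels*, and a pair of vertices $(u_a,v_a)$ for each $a\in A$.

**Question:** Is there a label $a$ such that $G$ contains a path from $u_a$ to $v_a$?

Running times refer to the word RAM. A randomized algorithm must succeed with probability at least $2/3$.

# 3 Preliminaries

## 3.1 Residual networks

Let $f$ be an integral flow. For each edge $e$, the *residual network* $N_f$ has a forward arc of capacity $c(e)-f(e)$ and price $p(e)$, and a backward arc of capacity $f(e)$ and price zero.

**Claim 3.1** *Let $R=F-|f|$. The network $N_f$ has an acyclic integral $st$-flow $g$ of value $R$ such that $p(g)\le p^*$ and $\sum_e g(e)\le Fn$. If $N$ is acyclic of depth at most $h$, then also $\sum_e g(e)\le 2Fh$.*

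**Proof:** The edges used by an optimal flow support an integral maximum flow $f^*$, which is optimal as well. The difference $f^*-f$ is a flow of value $R$ in $N_f$, and its forward arcs are edges used by $f^*$. Cancel its cycles to obtain $g$. Then $g$ consists of $R$ simple paths, which gives the bound $Fn$. If $N$ has depth at most $h$, then $\sum_e g(e)\le\sum_e f^*(e)+\sum_e f(e)\le2Fh$. ∎

**Claim 3.2** *If $N$ has an integral flow of value $F-R$ and price zero, then an integral maximum flow of minimum linear cost has price at most $R\cdot p^*$.*

**Proof:** Augment the given flow by the flow $g$ of Claim 3.1. Since $g$ carries at most $R$ units on each arc, the result has linear cost at most $R\cdot p^*$. ∎

The case $R=F$ is the approximation of [KNS+98].

## 3.2 The $k$-Cycle Hypothesis

We use the following hypothesis of Ancona *et al.* [AHR+19] (see also [LV20]), in its form for randomized algorithms.

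**Assumption 3.3** *For every $\delta>0$ there is an integer $k$ such that no randomized $O(M^{2-\delta})$-time algorithm decides whether a directed graph with $M$ edges contains a cycle of length $k$.*

**Claim 3.4** *Under Assumption 3.3, for every $\delta>0$ there is an integer $k$ such that $k$-CP has no randomized $O(M^{2-\delta})$-time algorithm.*

**Proof:** This is color coding [AYZ95]. Discard the vertices with no outgoing edge, and give each remaining vertex a random color in $\mathbb Z_k$. Keep only the edges that increase the color by one. Split each vertex $a$ of color $0$ into $u_a$, which receives its outgoing edges, and $v_a$, which receives its incoming edges. Pad with isolated edges to reach $M$ edges.

A path from $u_a$ to $v_a$ is a $k$-cycle of the original graph. A given $k$-cycle yields such a path with probability at least $k^{-k}$. Hence a constant number of $k$-CP computations decides the cycle problem with bounded error. ∎

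## 3.3 A hashing lemma

Let $\pi_1,\ldots,\pi_D$ be functions from $A$ to $[q]=\{1,\ldots,q\}$. The *loss* of a set $T\subseteq A$ is

$$\mathrm{loss}(T)=\sum_{j=1}^{D}\bigl(|T|-|\pi_j(T)|\bigr)=\sum_{j=1}^{D}\sum_{z\in[q]}\bigl(|T\cap\pi_j^{-1}(z)|-1\bigr)^+ ,$$

where $y^+=\max\{y,0\}$. The functions are *$\beta$-scattering* if $\mathrm{loss}(T)\le|T|/\beta$ for every set $T$ of at most $D$ labels.

**Lemma 3.5** *Let $0<\beta<1$, $|A|\le M$, and $q\ge D^3(10M)^\beta$. Then $D$ independent uniformly random functions are $\beta$-scattering with probability at least $8/9$.*

**Proof:** Fix a set $T$ of size $d$, where $1\le d\le D$. Reveal the $dD$ values $\pi_j(a)$, for $a\in T$, one at a time. The loss is the number of steps that repeat an earlier value of the same function. Whatever the past, a step is a repetition with probability at most $d/q$. For $i=\lceil d/\beta\rceil$ we get

$$\Pr[\mathrm{loss}(T)\ge i]\le (dD)^i(d/q)^i\le (D^3/q)^i\le(10M)^{-d}.$$

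There are at most $M^d$ sets of size $d$, and $\sum_{d\ge1}10^{-d}=1/9$. ∎

# 4 An approximation algorithm for MECF

In this section we show that more running time does allow a sublinear ratio.

**Theorem 4.1**

1. *Directed MECF has an $O((F\log m)^{2/3})$-approximation algorithm with running time $O(Fn^2m\log m)$.*
2. *In acyclic networks of depth at most $h$, MECF has a randomized $O((F\log(Fh))^{2/3})$-approximation algorithm with running time $F^{O(Fh)}\cdot nm\log^2m$.*

**Notation.** Let $\sigma=Fn$ in the first case and $\sigma=2Fh$ in the second. Put $r=\max\{9,\lceil\log_2\sigma\rceil\}$.

## 4.1 Motivation

A shortest augmenting path delivers one unit at price at most $p^*$. We would like to deliver a bundle of $K$ units at price $O(p^*)$. The bundle crosses a wide arc together and pays for it once. Elsewhere it splits into $K$ paths that pay separately and later meet again.

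A *$K$-link* from $u$ to $v$ is a set of arcs of $N_f$ within which $K$ units can be sent from $u$ to $v$. Fix the flow $g$ of Claim 3.1 for the analysis. We use weights $w(u,v)$ with three properties.

- **(W1)** Every finite weight $w(u,v)$ comes with a $K$-link from $u$ to $v$ of price at most $w(u,v)$.
- **(W2)** If $e=(u,v)$ is an arc of capacity at least $K$, then $w(u,v)\le p(e)$.
- **(W3)** If $g'\le g$ is an integral flow of value $K$ from $u$ to $v$, then $w(u,v)$ is at most the linear cost of $g'$.

Section 4.4 shows how to compute such weights without knowing $g$.

## 4.2 The algorithm

**Algorithm** *Bundle-Flow*$(N)$

1. $f\leftarrow0$.
2. **While** $R=F-|f|$ is positive **do**
   - (a) $K\leftarrow\max\{1,\lfloor(R/r^2)^{1/3}\rfloor\}$.
   - (b) Compute the weights $w$ in $N_f$, and a shortest $st$-path with respect to $w$.
   - (c) Augment $f$ by an integral flow of value $K$ within the union of the links on this path.
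3. **Return** $f$.

Line 2c is always possible. For every $st$-cut, some link of the path starts on the source side and ends on the sink side. The union therefore has capacity at least $K$ across every cut. By (W1), an iteration increases $p(f)$ by at most the weight of the path.

## 4.3 Approximation ratio

**Lemma 4.2** *In every iteration there is an $st$-path of weight at most $49p^*$.*

**Proof:** Decompose $g$ into $R$ paths, and order their vertices topologically. If $K=1$, any of these paths will do, by (W2). Assume that $K\ge2$, so that $R\ge K^3r^2\ge324K$. Put $\lambda=8\sqrt{KR}$. Then $\lambda+1\le 4R/9+1\le R/2$.

We maintain a partition of each path into *segments*. A segment is either *plain* or *marked*. Initially each arc $e$ of each path is a segment, and it is plain exactly when $g(e)\ge K$. Every segment created later is marked. A marked segment $S$ from $u$ to $v$ is *bad* if $w(u,v)>K\cdot p(S)$, where $p(S)$ is the sum of the prices along $S$.

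Fewer than $K$ bad segments can have the same two endpoints. Otherwise $K$ of them, which lie on distinct paths, form a flow $g'\le g$ of value $K$. By (W3), the most expensive of them is not bad.

We reduce the number of bad segments in rounds. Suppose a round starts with $b$ bad segments, and call them *active*. The round has two sweeps.

1. Visit the vertices other than $t$ in topological order. If fewer than $\lambda$ active segments end at the current vertex, join each of them with the next segment of its path.
2. Visit the vertices other than $s$ in reverse order. If fewer than $\lambda$ active segments start at the current vertex, join each of them with the previous segment of its path.

A joined segment is marked and active, so the number of active segments never increases. After the first sweep, each vertex other than $t$ is the end of either no active segment or at least $\lambda$ of them. Hence the active segments have at most $b/\lambda+1$ distinct ends. The second sweep creates no new end, and leaves at most $b/\lambda+1$ distinct starts. Altogether there are $\nu\le2b/\lambda+2$ endpoints.

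Every bad segment at the end of the round is active. Number the $\nu$ endpoints in topological order, and let the *span* of an active segment be the difference between the numbers of its endpoints. The spans on one path add up to at most $\nu$. Thus at most $\nu R/\sqrt{R/K}$ active segments have span greater than $\sqrt{R/K}$. At most $\nu\sqrt{R/K}$ pairs of endpoints have span up to $\sqrt{R/K}$, and each pair has fewer than $K$ bad segments. The number of bad segments is now at most

$$2\nu\sqrt{KR}=\frac{\nu\lambda}{4}\le\frac b2+\frac\lambda2 .$$

Initially there are at most $\sigma\le2^r$ segments. After $r$ rounds, at most $\lambda+1\le R/2$ segments are bad. So at least $R/2$ paths have no bad segment.

It remains to bound the price of the marked segments. An arc is initially marked on fewer than $K$ paths. In a sweep it can become marked only when one particular endpoint of it is visited, and then on fewer than $\lambda$ paths. In the end it is marked on at most $K+2r\lambda\le3r\lambda$ paths. The marked segments therefore have total price at most $3r\lambda p^*$.

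Hence some path without bad segments has marked segments of total price at most $6r\lambda p^*/R$. Its plain segments have total weight at most $p^*$, by (W2). The endpoints of its segments form an $st$-path of weight at most

$$p^*+K\cdot\frac{6r\lambda}{R}\,p^*=\Bigl(1+48\sqrt{K^3r^2/R}\Bigr)p^*\le49p^* .$$

∎

**Claim 4.3** *Algorithm* Bundle-Flow *performs at most $3(rF)^{2/3}$ iterations.*

**Proof:** We always have $K\ge\frac12(R/r^2)^{1/3}$. Let an iteration charge $1/K$ to each integer $j$ with $R-K<j\le R$. Each $j\in[F]$ is charged once, and by at most $2(r^2/j)^{1/3}$. The sum of these charges is at most $3(rF)^{2/3}$. ∎

The ratios in Theorem 4.1 follow from Lemma 4.2 and Claim 4.3.

## 4.4 Time complexity

In both cases we enforce (W2) by treating each arc of capacity at least $K$ as a link.

For the first part of Theorem 4.1, compute a flow of value $K$ and minimum linear cost for every pair $(u,v)$. This gives (W1) and (W3), using $K$ shortest path computations per pair. The values of $K$ add up to $F$, so the total time is $O(Fn^2m\log m)$.

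For the second part we use color coding. Replace each arc of capacity $c$ by $\min\{c,K\}$ parallel unit copies. In one *trial*, color the copies at random with $K$ colors, and compute all distances within each color class. Paths of different colors use different copies. Hence $K$ shortest paths from $u$ to $v$, one of each color, form a $K$-link. Their total length is a candidate for $w(u,v)$, and we keep the smallest candidate.

Consider a cheapest flow $g'$ as in (W3). It consists of $K$ paths with at most $2Fh$ arcs in total, and we may assign distinct copies to these arcs. With probability at least $K^{-2Fh}$, a trial gives the entire $i$th path color $i$, for every $i$. After $K^{2Fh}\lceil\ln(3Fn^2)\rceil$ trials per iteration, (W3) holds for all pairs in all iterations with probability at least $2/3$. A trial takes $O(Knm\log m)$ time. This completes the proof of Theorem 4.1.

# 5 A hardness result for MECF

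**Theorem 5.1** *Suppose that Assumption 3.3 holds, and fix $1\le\tau<2$ and $0<\rho<2/\tau-1$. For every fixed $F\ge2$, no randomized $O(m^\tau)$-time algorithm approximates directed MECF with total flow $F$ within $\rho F$. The same is true for $F=\Theta(\log^c m)$ with any constant $c>0$, and for $F=\Theta(m^\eta)$ with any sufficiently small constant $\eta>0$.*

*The bound holds for acyclic networks with capacities in $\{1,F\}$. One may require in addition either that the depth is at most a constant $h(\tau,\rho)$, or that all prices equal $1$.*

## 5.1 Background

We start from $k$-CP. Each label has a priced edge in each of several layers, and copies of $G$ lie between consecutive layers. If $u_a$ reaches $v_a$, then all $F$ units can keep the label $a$ and share its edges. Otherwise every unit must change its label between every two layers.

Changing labels does not by itself prevent sharing, since all the units might move to the same new label. We therefore force the units that leave a priced edge to use different hash functions, and we allow a move only between labels with equal hash values. A flow of value $F$ through $L$ stages then needs about $LF$ collisions. By Lemma 3.5, each purchased edge accounts for only $1/\beta$ of them.

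## 5.2 Proof of Theorem 5.1

Choose a rational $\beta$ with $\rho<\beta<2/\tau-1$, and an integer $L$ with

$$\rho(L+2)<\beta L. \tag{1}$$

Since $\tau(1+\beta)<2$, we can choose $\theta,\delta>0$ with $\tau(1+\beta+4\theta)=2-\delta$. Let $k$ be given by Claim 3.4 for this $\delta$. All these constants depend only on $\tau$ and $\rho$.

Consider an instance $(G,A)$ of $k$-CP with $M$ edges, and an integer $F$ with $2\le F\le M^\theta$. Let $D=LF$, and let $q$ be the least power of two that is at least $D^3(10M)^\beta$. Draw $D$ independent random functions $\pi_{\ell,i}:A\to[q]$, for $\ell\in[L]$ and $i\in[F]$. The network $N$ has the following parts.

1. **Label edges.** For $0\le\ell\le L$ and $a\in A$, there is an edge $(x_{\ell,a},y_{\ell,a})$ of capacity $F$ and price $1$.
2. **Copies.** For $\ell\in[L]$, $i\in[F]$ and $z\in[q]$, there is a copy $G_{\ell,i,z}$ of $G$. Its edges have capacity $1$ and price zero. The copies with first index $\ell$ form *stage* $\ell$.
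3. **Entries and exits.** For $\ell\in[L]$, $i\in[F]$ and $a\in A$, consider the copy $G_{\ell,i,z}$ with $z=\pi_{\ell,i}(a)$. There is an edge from $y_{\ell-1,a}$ to its vertex $u_a$, and an edge from its vertex $v_a$ to $x_{\ell,a}$. Both have capacity $1$ and price zero.
4. **Source and sink.** There is an edge $(s,s')$, and there are edges $(s',x_{0,a})$ and $(y_{L,a},t)$ for every $a\in A$. They have capacity $F$ and price zero.
5. **Bypass.** There are $F$ parallel edges $(s',t)$, each of capacity $1$ and price $L+1$.

The edge $(s,s')$ and the bypass make the maximum flow exactly $F$. The network is acyclic and has depth at most $L(k+3)+4$. It has $m=\Theta(DqM)=\Theta(F^4M^{1+\beta})$ edges, and can be built in $O(m)$ time.

**Lemma 5.2** *If $(G,A)$ is a yes instance, then $N$ has a maximum flow of price $L+1$. This flow uses at most $\Lambda=D(k+2)+3$ edges of price zero.*

**Proof:** Suppose $u_a$ reaches $v_a$. Send all $F$ units along the $L+1$ edges of label $a$. In stage $\ell$, send the $i$th unit from $u_a$ to $v_a$ in the copy $G_{\ell,i,\pi_{\ell,i}(a)}$. The units use different copies, so the capacities are respected. Each unit uses at most $k+2$ edges per stage, and three more edges connect the flow to $s$ and $t$. ∎

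**Lemma 5.3** *If $(G,A)$ is a no instance and the functions are $\beta$-scattering, then every $st$-flow $f$ in $N$ satisfies $p(f)\ge\beta L\cdot|f|$.*

**Proof:** Flow on the bypass pays at least $L+1$ per unit, so we may assume that $f$ avoids the bypass. We may also assume that $p(f)\le D$, since $\beta L|f|\le D$.

Let $T_\ell$ be the set of labels whose edges in layer $\ell$ carry flow. Then $p(f)=\sum_\ell|T_\ell|$. Let $U$ be the set of labels that belong to at least one $T_\ell$, and let $W$ be the set of labels that belong to at least two. We have $|U|+|W|\le p(f)\le D$.

Consider a copy $G_{\ell,i,z}$. Put $B=\pi_{\ell,i}^{-1}(z)$, $X=T_{\ell-1}\cap B$, and $Y=T_\ell\cap B$. Flow can enter the copy only through the entries of labels in $X$, and leave only through the exits of labels in $Y$. So the amount $\varphi$ of flow through the copy is at most $\min\{|X|,|Y|\}$. We claim that

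$$\varphi\le(|X\cup Y|-1)^++(|X\cap Y|-1)^+. \tag{2}$$

There are three cases.

1. If $X\ne Y$, then one of the two sets is a proper subset of $X\cup Y$. Hence $\varphi\le|X\cup Y|-1$.
2. If $X=Y$ and $|X|\ge2$, then $\varphi\le|X|\le2(|X|-1)$.
3. If $X=Y$ and $|X|\le1$, then $\varphi=0$. Indeed, positive flow with $X=Y=\{a\}$ would give a path from $u_a$ to $v_a$.

Now $X\cup Y\subseteq U\cap B$ and $X\cap Y\subseteq W\cap B$. The whole flow crosses each of the $L$ stages. Summing Equation 2 over all copies therefore gives

$$L\cdot|f|\le\mathrm{loss}(U)+\mathrm{loss}(W)\le\frac{|U|+|W|}{\beta}\le\frac{p(f)}{\beta}.$$

∎

Suppose that a $\rho F$-approximation algorithm runs in time $O(m^\tau)$. Run it on $N$, and accept if it returns a maximum flow of price less than $\beta LF$. A yes instance is accepted with probability at least $2/3$, by Lemma 5.2 and Equation 1. A no instance is accepted with probability at most $1/9$, by Lemmas 3.5 and 5.3. The running time is

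$$O\bigl((F^4M^{1+\beta})^\tau\bigr)=O(M^{2-\delta}),$$

which contradicts Claim 3.4. The three ranges of $F$ in the theorem are obtained by taking $F$ constant, $F=\lceil\log^cM\rceil$, or $F=\lceil M^{\theta'}\rceil$ with $0<\theta'<\theta$.

To obtain uniform prices, subdivide each edge of price $p>0$ into $\Lambda p$ edges of the same capacity. Then give every edge of the network price $1$. The flow of Lemma 5.2 now has price at most $\Lambda(L+2)$, while the bound of Lemma 5.3 is multiplied by $\Lambda$. Equation 1 still separates the two cases. Only $O(\Lambda(M+F))$ edges are added, so the order of $m$ does not change. ∎

**Remark:** Lemma 5.3 applies to flows of every value. Under the same assumption, an $O(m^\tau)$-time algorithm that delivers only $\alpha F$ units, for a constant $0<\alpha\le1$, cannot guarantee price $\alpha\rho F\cdot p^*$. Thus relaxing the total flow, as [EKS05] do for ICF, saves only a constant factor here.

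**Remark:** The reduction works for every $k$ and every $0<\beta<1$. Taking $k=3$ and $\beta$ small gives a consequence that does not need Assumption 3.3. An $m^{1+o(1)}$-time algorithm with ratio $o(F)$ would detect triangles in time $O(M^{1+\epsilon})$ for every $\epsilon>0$.

# 6 A hardness result for U-ICF

A feasible U-ICF instance becomes an MECF instance when its terminals are joined by unit edges to a common source and a common sink, and the total flow is capped at $x$. By Claim 3.2, the ratio of min-cost flow, or equivalently of the matching algorithm of [EKS05], is at most the deficit. The following theorem shows that this is optimal in almost linear time, under the same hypothesis.

**Theorem 6.1** *Suppose that Assumption 3.3 holds, and fix $F\ge2$, $1\le\tau<2$ and $0<\rho<2/\tau-1$. No randomized $O(m^\tau)$-time algorithm approximates directed U-ICF within $\rho F$ on acyclic instances of deficit $F$.*

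**Proof:** Take the network $N$ of Section 5.2, before subdivision. We remove its capacities by Wagner's transformation [W59].

Replace $s$ by $F$ unit sources joined to $s'$, and join $t$ to $F$ unit sinks, all at price zero. Replace each edge $e=(u,v)$ of capacity $1$ by a unit source $s_e$, a unit sink $t_e$, and three edges: $(u,t_e)$ of price $p(e)$, and $(s_e,t_e)$ and $(s_e,v)$ of price zero. Make all capacities infinite. Let $x$ be the number of sources, which equals the number of sinks. The new graph is acyclic and has $O(m)$ edges.

A flow of value $x$ saturates every terminal. It therefore carries the same amount, between $0$ and $1$, on $(u,t_e)$ and on $(s_e,v)$. Assigning this amount to $e$ gives a flow of value $F$ in $N$ with the same price. The capacities $F$ are respected because $N$ is acyclic. Conversely, a flow $f$ of value $F$ in $N$ gives a flow of value $x$ with the same price, by sending $1-f(e)$ along $(s_e,t_e)$.

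The edges $(s_e,t_e)$ deliver $x-F$ units for free, and every path from $s'$ to a sink contains a priced edge. Hence the deficit is exactly $F$, and the argument of Section 5.2 applies unchanged. ∎
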